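# The Hardness of Parameter Reduction in Inductive Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how small a learned kernel function can be made. A linear transformation kernel on $d$ features has about $d^2$ parameters and can be learned by convex optimization. If it has rank $k$, then $O(kd)$ parameters describe it. We prove that efficient algorithms cannot in general realize this saving, *whatever form their output takes*. Suppose a list of similar and dissimilar pairs is fitted perfectly by a kernel of rank $d^{\varepsilon}$. We show that it is NP-hard, under randomized reductions, to find any predictor with $d^{2-\varepsilon}$ parameters that labels 51% of the pairs correctly. A parameter is one word at the precision of the data, and the predictor may be a matrix, a landmark expansion, a neural network or any other efficient program. The exponent 2 is optimal, since the convex formulation labels every pair correctly with $O(d^2)$ parameters. When the pairs are fitted by a projection onto a plane, we prove a lower bound of $d^{3/2-\varepsilon}$. The main tool is a general theorem that converts a gap in matrix rank into a gap in the description length of predictors.

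## 1 Introduction

A learned kernel is useful on new data only if it can be stored and evaluated. Jain, Kulis and Dhillon [1] showed that a broad family of kernel matrix learning problems implicitly learn a function $\phi(x)^TW\phi(x')$, called a linear transformation (LT) kernel. Its size is quadratic in the number of training points or of features. They proposed two remedies: confining the update to a small basis, and using the trace norm to encourage low rank. Neither is guaranteed to find a small kernel when one exists. A better basis, a better regularizer or an entirely different model might conceivably do so.

In this paper, we rule out all of these possibilities at once, assuming only $\mathrm{NP}\ne\mathrm{RP}$. Our main result concerns side-information that is explained perfectly by an LT kernel with $O(d^{1+\varepsilon})$ parameters. In the worst case, a polynomial-time learner needs $d^{2-\varepsilon}$ parameters to do noticeably better than a coin toss on such data. Thus the size of the full convex formulation is optimal, up to a factor $d^\varepsilon$, among all efficient methods.

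Hardness of rank minimization does not by itself imply this. A matrix of high rank can have a short description, and a predictor need not be a matrix at all. We therefore construct side-information on which *every* accurate predictor must store as much as a large unstructured matrix, unless a given linear system has a solution of nearly low rank. We then build systems for which that question is NP-hard with an almost maximal gap. Finally, we apply the result to inductive dimensionality reduction.

**Related Work:** Statistical guarantees for low-rank and kernelized metric learning appear in [2, 3]. Earlier computational lower bounds are of two kinds.

The first kind restricts the form of the output. McFee and Lanckriet [4] showed that satisfying distance comparisons on a line is NP-complete, and [5] studies the loss of triplet accuracy in embeddings of too small a dimension. For positive semi-definite (PSD) matrix completion, Chawin and Haviv [6] separate a large constant rank $k$ from rank $2^{(1-o(1))k/2}$. For subspaces of $N\times N$ matrices over finite fields of characteristic two, Guruswami, Ren and Tang [7] separate rank one from rank $N^{c/\log\log N}$ under a subexponential-time assumption. These results do not constrain predictors of other forms.

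The second kind allows general outputs. Such bounds usually need average-case assumptions, as in [8], and there are barriers to basing them on NP-hardness when the output size is unrestricted [9]. The closest work is that of Hirahara [10]. He proved that learning short programs is NP-hard, with sparse parities as targets and a gap of $n^{1/(\log\log n)^{O(1)}}$ on $n$-bit examples. We take from it the idea of hiding labels behind random keys that a predictor must memorize. Our targets are real low-rank kernels, and our gap is polynomial and matches an algorithm.

The proofs also use Plaisted's encoding of 3SAT by roots of unity [11], a second-moment argument in the spirit of the leftover hash lemma [12], and the label cover equations of [13]. Power sums and their Hankel matrices were used, as we recall it, to obtain a polynomial gap for the closest vector problem in [14]. We use no result from that work.

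## 2 Learning Framework

We take the input kernel to be linear, so an LT kernel is $\kappa_W(x,x')=x^TWx'$ with $W\succeq0$. The lower bounds then apply to any input kernel whose feature map contains the input coordinates.

The side-information is a list $S$ of $m$ labeled pairs $(x,x',y)$. Here $y\in\{\pm1\}$, and $x,x'\in\mathbb Z^d$ have entries of magnitude at most $2^b$, where $b\ge\log_2 d$. We say that $W$ **fits** $S$ if

$$W\succeq0,\qquad \operatorname{Tr}W\le1,\qquad y\,\kappa_W(x,x')\ge1\quad\text{for all }(x,x',y)\in S. \tag{1}$$

This is the feasibility form of trace-norm kernel learning with similarity constraints. Writing $d_W$ for the squared Mahalanobis distance, we have $d_W(0,x+x')-d_W(0,x-x')=4\kappa_W(x,x')$. Hence our results also hold for relative distance constraints.

A **decoder** is any function $\mathrm{Dec}(\theta,x,x')\in\{\pm1\}$, where $\theta$ is a bit string. It need not be computable. A **predictor with $s$ parameters** is a function $\mathrm{Dec}(\theta,\cdot,\cdot)$ with $|\theta|\le sb$. Its **accuracy** is the fraction of $S$ that it labels correctly.

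### 2.1 Examples of Predictors

Suppose $W=L^TL$ fits $S$ and $L$ has $k$ rows. Truncating the entries of $L$ to precision $4^{-b}/(8d^2)$ changes each kernel value on $S$ by at most $1/4$. So a fit of rank $k$ gives a perfect predictor with $O(kd)$ parameters.

If any $W$ fits $S$, the ellipsoid method finds in polynomial time a PSD matrix of trace at most one with all margins at least $1/2$. Therefore *a perfect predictor with $O(d^2)$ parameters can be found efficiently whenever (1) is feasible*.

The reduced kernels of [1] have the form $\alpha I+RCR^T$, with a basis $R\in\mathbb R^{d\times q}$. With $O(b)$-bit entries they have $O(qd)$ parameters. Sparse matrices, sums of Kronecker products, collections of local metrics and neural networks are further examples. So is the memory state of an online learner. Training points that a predictor stores count toward its size.

## 3 Analysis

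We first define the algebraic problem through which our reductions pass. Let $\sigma_r$ denote the $r$-th largest singular value.

**Definition 3.1.** *A **matrix system** of size $N$ consists of rational linear equations in a vector $u$ of fewer than $N$ unknowns, together with an $N\times N$ matrix $M(u)$ in which each entry is zero or one of the unknowns.*

- *It is **$k$-feasible** if some solution with entries in $[-1,1]$ has $M(u)=U^TV$, where $U,V\in[-1,1]^{k\times N}$.*
- *It is **$(r,\beta)$-infeasible** if every real solution has $\sigma_r(M(u))\ge2^{-\beta}$.*

The size bounds the number of unknowns as well as the side of the matrix. This is what allows a tight exponent.

### 3.1 Hardness of Parameter Reduction

Our main result is the following.

**Theorem 1.** *Fix rational constants $0<\varepsilon<1/2$ and $C\ge1$. For each row of the table there is a randomized polynomial-time reduction from 3-CNF formulas to a list $S$ and an integer $k$. For every decoder, with probability at least $0.9$:*

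1. *some matrix fits $S$;*
2. *if the formula is satisfiable, a matrix of rank at most $k$ fits $S$;*
3. *if it is unsatisfiable, no predictor with $s$ parameters has accuracy above $\frac12+\gamma$.*

| | rank $k$ | parameters $s$ | advantage $\gamma$ | precision $b$ |
|---|---|---|---|---|
| (a) | at most $d^{\varepsilon}$ | $d^{2-\varepsilon}$ | $d^{-\varepsilon/2}$ | $\mathrm{poly}(d)$ |
| (b) | $2$ | $d^{3/2-\varepsilon}$ | $d^{-\varepsilon/2}$ | $\mathrm{poly}(d)$ |
| (c) | chosen by the reduction | $Ckd$ | $\varepsilon$ | $O(\log d)$ |

To see the consequence for learning, suppose the decoder runs in polynomial time. Suppose also that a polynomial-time learner, given a list with a fit of rank $k$, returns with probability $2/3$ a predictor with $s$ parameters and accuracy above $\frac12+\gamma$. Run the learner on the output of the reduction and check the size and accuracy of its answer. This accepts satisfiable formulas with probability at least $0.6$, and unsatisfiable ones with probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$.

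The same argument applies to distribution-free guarantees on test accuracy, by sampling uniformly from $S$.

Row (a) matches the upper bound of Section 2.1. Row (b) gives a polynomial gap even for planar embeddings. Row (c) shows that no constant-factor guarantee is possible even at logarithmic precision.

### 3.2 From Rank to Description Length

Theorem 1 rests on two results. The first involves no complexity assumption.

**Theorem 2.** *Consider a matrix system of size $N$, positive integers $k,r\le N$, a rational $\gamma\in(0,1)$ with $\gamma N\ge8$, and an integer $\beta$ with $2^\beta\ge200N/\gamma^2$. In randomized time polynomial in $N$, $\beta$ and the input length, one can produce a list $S$ with $d=4N+1$ and $b=34\beta$. For every decoder, with probability at least $0.9$:*

1. *some matrix fits $S$;*
2. *if the system is $k$-feasible, a matrix of rank at most $k+1$ fits $S$;*
3. *if it is $(r,\beta)$-infeasible, no predictor with $\gamma rN/300$ parameters has accuracy above $\frac12+\gamma$.*

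The idea is to mask each label using one of $N$ random keys. Any solution $u$ can remove the mask after storing $1+\operatorname{rank}M(u)$ numbers about that key. To handle an arbitrary predictor, we take its Fourier transform. The frequencies that can detect the label correspond to rescaled solutions of the system, and high rank at all of them forces the predictor to store many numbers per key.

The second result supplies hard systems with very few unknowns.

**Theorem 3.** *There is a constant $c$ with the following property. From a 3-CNF formula of length $n\ge2$ and an integer $t\ge1$, one can construct in time $\mathrm{poly}(n,2^t)$ a matrix system of size $N$ and integers $k,\beta$ with*

$$2^t\le N\le(nt)^c\,2^t,\qquad k\le\min\{N,(nt)^c\},\qquad \beta\le\mathrm{poly}(N).$$

*The system is $k$-feasible if the formula is satisfiable, and $(2^t,\beta)$-infeasible otherwise.*

Here the unknowns play the role of moments of a root of unity that encodes an assignment. A solution of nearly low rank behaves like a signed measure with few atoms. The equations test the formula in $t$ rounds. In each round, an atom that violates the formula needs another atom to cancel it, so an unsatisfiable formula requires $2^t$ atoms.

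Complete proofs are in the supplementary material below.

## 4 Inductive Kernel Dimensionality Reduction

We now return to the two remedies of [1]. Both produce a multiple of the identity plus a matrix of low rank. For this family we can drop the restriction on precision. Say that $W$ labels a pair correctly if $y\,x^TWx'>0$.

**Theorem 4.** *In the reduction of Theorem 1(a), suppose the formula is unsatisfiable. With probability at least $0.9$, every real symmetric matrix $W=\alpha I+W_0$ with $\operatorname{rank}W_0\le d^{1-\varepsilon}/8$ has accuracy at most $\frac12+d^{-\varepsilon/2}$.*

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no efficient choice of basis, regularizer or rounding guarantees a useful embedding in $d^{1-\varepsilon}/8$ dimensions, even when a perfect one exists in $d^\varepsilon$ dimensions.

**Limitations:** These are worst-case bounds on the size of the output, and they are not lower bounds on sample size. In rows (a) and (b), the margin is exponentially small relative to the lengths of the points. Some smallness is necessary. If (1) remains feasible after adding the linear constraints

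$$y\,x^TWx'\ge\delta\,(x^TWx+x'^TWx'),$$

then a random projection of a solution gives a perfect predictor of rank $O(\delta^{-2}\log m)$. We do not know whether row (a) holds with inverse-polynomial margins, or whether the exponent in row (b) can be raised to 2.

## References

[1] P. Jain, B. Kulis, and I. Dhillon. Inductive regularized learning of kernel functions. In *NIPS*, 2010.

[2] L. Jain, B. Mason, and R. Nowak. Learning low-dimensional metrics. arXiv:1709.06171, 2017.

[3] G. Tatli, Y. Chen, B. Mason, R. Nowak, and R. Korlakai Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.

[4] B. McFee and G. Lanckriet. Learning multi-modal similarity. *JMLR*, 12, 2011.

[5] D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

[6] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

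[7] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[8] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[9] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

[10] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[11] D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31, 1984.

[12] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 28, 1999.

[13] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 54, 1997.

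[14] OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45, 1998.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27, 1998.

# Supplementary Material

## A Proof of Theorem 2

Put $B=2^\beta$ and $\Delta=B^{-9}$. Let $\mathbf e_j$ be the $j$-th standard basis vector of $\mathbb R^N$.

### A.1 Parameterizing the Solutions

Add dummy unknowns so that there are exactly $N-1$. Let $u^0$ be the solution of least Euclidean norm, and let $\Pi$ be the orthogonal projection onto the solutions of the homogeneous equations. Both are rational and computable in polynomial time. For $\xi\in\mathbb R^N$ define

$$A(\xi)=\sum_i\xi_iA_i=M\big(\xi_1u^0+\Pi(\xi_2,\dots,\xi_N)\big).$$

If there is no solution, or if $\|u^0\|_2>N$, then the system is not $k$-feasible, and we put $A(\xi)=\xi_1I$ instead. In all cases the entries of each $A_i$ have magnitude at most $N$.

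If a solution $u$ witnesses $k$-feasibility, then $u=u^0+\Pi u$, so $A(1,u)=M(u)$. If the system is $(r,\beta)$-infeasible, then by scaling

$$\sigma_r(A(\xi))\ge|\xi_1|/B\qquad\text{for all }\xi. \tag{2}$$

Define $\rho\star h\in\mathbb R^N$ by $(\rho\star h)_i=\rho^TA_ih$. Then $\langle\xi,\rho\star h\rangle=\rho^TA(\xi)h$.

### A.2 The Side-Information

Draw independent keys $(g_j,h_j)$ for $1\le j\le N$, uniformly from $[0,B^4]^N\times[0,1]^N$. Given the keys, define a distribution $\mathcal P$ on labeled pairs as follows.

Draw $j\in\{1,\dots,N\}$, $\rho\in[0,1]^N$ and $y\in\{\pm1\}$ uniformly and independently. Put

$$c=g_j+\rho\star h_j+y\Delta\mathbf e_1,\qquad x_0=(c,\mathbf e_j,0,\rho,0),\qquad x_0'=(0,0,1,0,\mathbf e_j).$$

The five blocks have lengths $N,N,1,N,N$. The labeled pair is $(x,x',y)$, where

$$x=\lfloor B^{29}x_0\rfloor+\nu,\qquad x'=B^{29}x_0'+\nu',$$

and $\nu,\nu'$ are independent and uniform on $\{0,\dots,B-1\}^d$. The vector $c$ lies in the box $\mathcal B=[-B^3,B^4+B^3]^N$, so all entries of $x,x'$ have magnitude at most $B^{34}=2^b$.

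The list $S$ consists of $m=\lceil C_0\beta d^2/\gamma^2\rceil$ independent draws from $\mathcal P$, where $C_0$ is a large absolute constant.

An algorithm can truncate each real random variable to $\beta'\ge29\beta$ fractional bits. This leaves $\lfloor B^{29}\rho\rfloor$ unchanged and moves each coordinate of $B^{29}c$ by at most $B^{32}2^{-\beta'}$. Because of $g_j$, each such coordinate has a uniform fractional part. So the output changes with probability at most $2mNB^{32}2^{-\beta'}$, which is below $0.01$ for some $\beta'=O(\beta+\log m)$. From now on we analyze the untruncated process.

### A.3 Existence of a Fit

Suppose $\xi\in[-1,1]^N$, $\xi_1=1$ and $A(\xi)=U^TV$. Let $L$ be the matrix that acts on the five blocks by

$$L(v_1,\dots,v_5)=\Big(\langle\xi,v_1\rangle-\sum_jv_{2,j}\langle\xi,g_j\rangle+v_3,\ \ Uv_4-\sum_jv_{5,j}Vh_j\Big).$$

Then

$$\langle Lx_0,Lx_0'\rangle=\langle\xi,c-g_j\rangle-\rho^TA(\xi)h_j=y\Delta.$$

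We may always take $\xi=\mathbf e_1$, $U=I$ and $V=A_1$. In the $k$-feasible case we may instead take $\xi=(1,u)$, and then $L$ has $k+1$ rows. For either choice, $\|L\|_F\le dNB^4\le B^6$. So $W=L^TL/B^{12}$ has trace at most one, and $y\,x_0^TWx_0'=B^{-21}$.

The vectors $x_0,x_0'$ have norm at most $B^5$, and $x,x'$ lie within distance $B^2$ of $B^{29}x_0,B^{29}x_0'$. Hence

$$y\,x^TWx'\ge B^{37}-2B^{36}-B^4\ge1.$$

This proves parts 1 and 2.

### A.4 A Fixed Predictor Fails on Almost Every Key

**Lemma 1.** *Assume (2). Let $f:[0,1]^N\times\mathbb R^N\to[-1,1]$ be measurable, and define*

$$\operatorname{adv}(g,h)=\mathbb E_{\rho,y}\big[\,y\,f(\rho,\ g+\rho\star h+y\Delta\mathbf e_1)\big].$$

*For a random key, $\Pr[\operatorname{adv}(g,h)>\gamma/4]\le B^{-2r}$.*

*Proof.* We may set $f(\rho,\cdot)$ to zero outside $\mathcal B$. Put

$$\psi_\rho(v)=\tfrac12\big[f(\rho,v+\Delta\mathbf e_1)-f(\rho,v-\Delta\mathbf e_1)\big].$$

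Then $\operatorname{adv}(g,h)=\mathbb E_\rho\,\psi_\rho(g+\rho\star h)$, and

$$\|\psi_\rho\|_2^2\le\operatorname{vol}\mathcal B=B^{4N}(1+2/B)^N\le2B^{4N}.$$

We use the Fourier transform with kernel $e^{-2\pi i\langle\xi,v\rangle}$, and write $\operatorname{sinc}a=\sin(\pi a)/(\pi a)$.

*Low frequencies.* Let $\omega=B^8$, $K_\omega(a)=\omega\operatorname{sinc}^2(\omega a)$ and $G=2K_{2\omega}-K_\omega$. Then $0\le\hat G\le1$, and $\hat G=1$ on $[-\omega,\omega]$. Also

$$\|K_\omega'\|_1\le2\omega\,\|\operatorname{sinc}\|_2\,\|\operatorname{sinc}'\|_2=2\pi\omega/\sqrt3\le4\omega,$$

so $\|G'\|_1\le20\omega$. Convolving in the first coordinate and moving the difference onto $G$ gives

$$\|\psi_\rho*G\|_\infty\le\Delta\|G'\|_1\le20/B\le\gamma/8.$$

Put $\chi_\rho=\psi_\rho-\psi_\rho*G$ and $H(g,h)=\mathbb E_\rho\,\chi_\rho(g+\rho\star h)$. It suffices to bound $\Pr[|H|>\gamma/8]$. Note that $\|\chi_\rho\|_2\le\|\psi_\rho\|_2$, and that $\hat\chi_\rho$ vanishes where $|\xi_1|\le\omega$.

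*High frequencies.* By Plancherel's theorem in $g$,

$$\mathbb E_h\int_{\mathbb R^N}|H(g,h)|^2\,dg=\int\mathbb E_{\rho,\rho'}\Big[\hat\chi_\rho(\xi)\,\overline{\hat\chi_{\rho'}(\xi)}\;C_\xi(\rho-\rho')\Big]d\xi, \tag{3}$$

where $\rho'$ is an independent copy of $\rho$, and

$$C_\xi(v)=\mathbb E_h\,e^{2\pi i\,v^TA(\xi)h},\qquad |C_\xi(v)|=\prod_{l=1}^N\big|\operatorname{sinc}\big((A(\xi)^Tv)_l\big)\big|.$$

Fix $\rho$, and fix $\xi$ with $|\xi_1|>\omega$. By (2), $\sigma_r(A(\xi))\ge B^7$. The squares of the $r\times r$ minors of $A(\xi)$ sum to at least $\sigma_r^{2r}$, and there are at most $N^{2r}$ of them. So some minor has magnitude at least $(B^7/N)^r\ge B^{6r}$.

Keep only the sinc factors indexed by the columns of that minor, and change variables in the coordinates of $\rho'$ indexed by its rows. Since $\int\operatorname{sinc}^2=1$, we get $\mathbb E_{\rho'}|C_\xi(\rho-\rho')|^2\le B^{-6r}$. Hence

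$$\mathbb E_{\rho'}|C_\xi(\rho-\rho')|\le B^{-3r}.$$

Using $|ab|\le(|a|^2+|b|^2)/2$ and the symmetry between $\rho$ and $\rho'$, we see that (3) is at most

$$B^{-3r}\,\mathbb E_\rho\|\chi_\rho\|_2^2\le2B^{4N-3r}.$$

The density of $g$ is at most $B^{-4N}$, so $\mathbb E|H|^2\le2B^{-3r}$. Markov's inequality gives

$$\Pr[|H|>\gamma/8]\le128\,\gamma^{-2}B^{-3r}\le B^{-2r}.\qquad\square$$

### A.5 Counting Predictors

Assume that the system is $(r,\beta)$-infeasible, and fix $\theta$. For each $j$, let

$$f_j(\rho,c)=\mathbb E_{\nu,\nu'}\,\mathrm{Dec}(\theta,x,x'),$$

where $x,x'$ are built from $j,\rho,c$ as in A.2. This function does not depend on the keys. The accuracy of $\theta$ under $\mathcal P$ is

$$\frac12+\frac1{2N}\sum_j\operatorname{adv}_j(g_j,h_j),$$

where $\operatorname{adv}_j$ is the quantity in Lemma 1 for $f_j$.

If this exceeds $\frac12+\frac\gamma4$, then at least $i_0=\lceil\gamma N/4\rceil$ indices have $\operatorname{adv}_j>\gamma/4$. By Lemma 1 and the independence of the keys, this has probability at most

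$$N^{i_0}B^{-2ri_0}\le B^{-ri_0}\le2^{-2\ell},\qquad\text{where }\ell=\beta\gamma rN/8\ge10.$$

There are fewer than $2^{\ell+1}$ strings of length at most $\ell$. So, with probability at least $0.99$ over the keys,

$$\text{every }\theta\text{ with }|\theta|\le\ell\text{ has accuracy at most }\tfrac12+\tfrac\gamma4\text{ under }\mathcal P. \tag{4}$$

By Hoeffding's inequality, the probability that one of these strings gains a further $\gamma/4$ on $S$ is at most $2^{\ell+1}e^{-m\gamma^2/8}$. This is below $0.01$ because $\ell\le\beta d^2$. Finally, $\ell/b=\gamma rN/272\ge\gamma rN/300$. This proves part 3. $\square$

## B Proof of Theorem 3

Put $r=2^t$. For a polynomial, $\|\cdot\|_1$ denotes the sum of the magnitudes of its coefficients. The remaining notation is local to this section.

### B.1 Encoding the Formula

We follow [11]. Add unused variables so that there are $n$. Let $q_1<\dots<q_n$ be the first $n$ odd primes, and let $P=\prod_iq_i$.

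A $P$-th root of unity $\zeta$ encodes the assignment in which variable $i$ is true exactly when $\zeta^{P/q_i}=1$. By the Chinese remainder theorem every assignment occurs. Since $P$ is odd, $\zeta$ and $\zeta^2$ encode the same assignment.

At $\zeta$, the polynomial $q_i^{-1}\sum_{j=0}^{q_i-1}z^{jP/q_i}$ equals the truth value of variable $i$. For each clause, multiply the indicators that its literals are false. Sum over the clauses, reduce modulo $z^P-1$, and call the result $\varphi_2$. It has rational coefficients, $\mathrm{poly}(n)$ terms and $\|\varphi_2\|_1\le8n$. The value $\varphi_2(\zeta)$ is the number of violated clauses.

Put $\varphi_1=z^P-1$. Let $\mathcal A$ be the set of exponents occurring in $\varphi_1$ or $\varphi_2$, and let $E$ be the least power of two exceeding $\max(P,8n)$.

If the formula is unsatisfiable, there are polynomials $\psi_1,\psi_2$ with

$$\psi_1\varphi_1+\psi_2\varphi_2=1,\qquad\deg\psi_i<P,\qquad\|\psi_i\|_1\le E^2. \tag{5}$$

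Indeed, let $\psi_2$ interpolate $1/\varphi_2$ at the $P$-th roots of unity. By Fourier inversion its coefficients have magnitude at most one. Write $\psi_2\varphi_2=f_0+z^Pf_1$, with both degrees below $P$. Then $f_0+f_1=1$, and $\psi_1=-f_1$ works.

### B.2 The System

Put $\Lambda=PE^t$. Define $1=e_0,e_1,\dots,e_H=\Lambda$ by $e_{l+1}=p_le_l$, where the first $t\log_2E$ ratios $p_l$ equal 2 and the last $n$ are $q_1,\dots,q_n$.

The **nodes** at level $l$ are the pairs

$$(aE^i\bmod e_l,\ e_l),\qquad a\in\mathcal A,\quad0\le i<t.$$

Level 0 has the single node $(0,1)$. A node $(c+se_l,\,e_{l+1})$ with $0\le c<e_l$ and $0\le s<p_l$ has **parent** $(c,e_l)$, which is also a node, and **digit** $s$. The number of nodes is $J=\mathrm{poly}(n,t)$.

Put $D=Jr$ and $T=q_nD+r$. Each node $v$ has unknowns $u_v(0),\dots,u_v(T)$. We impose three families of equations.

- **(E1)** If $v'$ has digit $s$ and parent $v$ at level $l$, then $u_{v'}(j)=u_v(s+p_lj)$ whenever $s+p_lj\le T$.
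- **(E2)** For $\varphi=\sum_a\varphi[a]z^a\in\{\varphi_1,\varphi_2\}$ and $0\le i<t$, we require $\sum_a\varphi[a]\,u_{(aE^i,E^{i+1})}(j)=0$ for all $j$.
- **(E3)** $u_{(0,\Lambda)}(j)=1$ for all $j$.

The pairs in (E2) are nodes because $a\le P<E$.

The matrix $M(u)$ is block diagonal, padded with zeros. It has one Hankel block for each node:

$$\big(u_v(i+j)\big)_{0\le i\le T-r+1,\ 0\le j<r}.$$

We take $N=J(T+1)+1$ and $k=2J$. These satisfy the stated bounds.

Suppose $\zeta$ encodes a satisfying assignment, and set $u_{(c,e)}(j)=\operatorname{Re}\zeta^{c+ej}$. Equations (E1) and (E3) are immediate. Equation (E2) holds because $\varphi(\zeta^{E^i})=0$. The cosine addition formula factors each block with inner dimension two and entries in $[-1,1]$. So the system is $k$-feasible.

For the rest of the proof, assume that the formula is unsatisfiable and that some solution has $\sigma_r(M(u))<\eta$. We derive a contradiction for a suitable $\eta=2^{-\mathrm{poly}(N)}$.

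### B.3 Approximate Recurrences

Regard $u_v$ as the linear functional $z^j\mapsto u_v(j)$ on complex polynomials of degree at most $T$, and write its value at $g$ as $u_v[g]$.

Each block has $r$ columns and $r$-th singular value below $\eta$. So there is a polynomial $Q_v$ of degree below $r$, with coefficient vector of unit length, such that $|u_v[z^iQ_v]|\le\eta$ for $0\le i\le T-r+1$.

Recall that the Mahler measure of $g=a\prod(z-\lambda)$ is $\mathcal M(g)=|a|\prod\max(1,|\lambda|)$. It is multiplicative, and $\mathcal M(g)\le\|g\|_1\le2^{\deg g}\mathcal M(g)$. Hence $g=fQ_v$ implies $\|f\|_1\le\|f\|_1\|Q_v\|_1\le2^{\deg g}\|g\|_1$. Therefore

$$|u_v[g]|\le2^T\eta\,\|g\|_1\qquad\text{if }Q_v\mid g\text{ and }\deg g\le q_nD. \tag{6}$$

We collect these recurrences into one polynomial $R_l$ per level, specified by its multiset of roots.

- The roots of $R_0$ are those of $Q_{(0,1)}$.
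- The roots of $R_{l+1}$ are the $p_l$-th powers of the roots of $R_l$, together with the roots of all $Q_v$ at level $l+1$.
- At level $H$ we add one more root, equal to $1$.

Scale each $R_l$ to have Mahler measure one. Its degree is at most $J(r-1)+1\le D$.

### B.4 Extension to Analytic Functions

Choose $\tau\in[\frac14,\frac12]$ at distance at least $1/(10D)$ from $|\lambda-1|$ for every root $\lambda$ of $R_H$. This is possible because the excluded set has length at most $1/5$. Define

$$\Omega_l=\{z:\ |z^{\Lambda/e_l}-1|\le\tau\}.$$

This set is a disjoint union of $\Lambda/e_l$ closed Jordan domains, which we call **cells**. It is the preimage of $\Omega_{l+1}$ under $z\mapsto z^{p_l}$, and that map sends each cell conformally onto a cell. On $\Omega_l$ we have $|z^a|\le3/2$ for $0\le a\le\Lambda/e_l$.

If $\lambda$ is a root of $R_l$, then $\lambda^{\Lambda/e_l}$ is a root of $R_H$. So no root of $R_l$ lies on $\partial\Omega_l$.

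Let $F$ be holomorphic near $\Omega_l$, and let $\|F\|$ be its maximum modulus on $\Omega_l$. Regard $F$ as zero outside $\Omega_l$. Let $I_lF$ be the polynomial of degree below $\deg R_l$ that interpolates $F$ at the roots of $R_l$, with multiplicity. If $R_l$ is constant, then $I_lF=0$.

**Lemma 2.** *We have $\|I_lF\|_1\le C_1\|F\|$, where $C_1=(3000D\Lambda)^D$.*

*Proof.* Hermite's formula gives

$$I_lF(z)=\frac1{2\pi i}\oint_{\partial\Omega_l}\frac{F(w)}{R_l(w)}\cdot\frac{R_l(w)-R_l(z)}{w-z}\,dw.$$

Let $w\in\partial\Omega_l$, and let $\lambda$ be a root of $R_l$. Within distance $1/(100D\Lambda)$ of $w$, the derivative of $z^{\Lambda/e_l}$ has magnitude at most $2\Lambda$. The choice of $\tau$ therefore forces $|w-\lambda|\ge1/(100D\Lambda)$.

Since $|w|\le3/2$, treating $|\lambda|\le3$ and $|\lambda|>3$ separately gives

$$\frac{|w-\lambda|}{\max(1,|\lambda|)}\ge\frac1{300D\Lambda}.$$

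So $|R_l(w)|\ge(300D\Lambda)^{-D}$.

As a polynomial in $z$, the difference quotient has coefficient norm at most $2^DD(3/2)^D\le6^D$. Each inverse branch of $z^{\Lambda/e_l}$ has derivative of magnitude at most $3e_l/\Lambda$ on the circle of radius $\tau$ about 1. So the whole contour has length at most $3\pi$. Multiplying these bounds proves the lemma. $\square$

For $v$ at level $l$, put $\hat u_v(F)=u_v[I_lF]$. Write $\mu=\hat u_{(0,1)}$ and $\eta_1=3C_12^T\eta$.

**Lemma 3.** *For every node $v=(c,e_l)$ and every $F$ holomorphic near $\Omega_l$,*

$$\big|\hat u_v(F)-\mu\big(z^cF(z^{e_l})\big)\big|\le2H\eta_1\|F\|.$$

*Proof.* Consider a node $v'$ with digit $s$ and parent $v$ at level $l$. Let $F$ be given on $\Omega_{l+1}$, and put $f=I_{l+1}F$ and $F_1(z)=z^sF(z^{p_l})$. By (E1),

$$\hat u_{v'}(F)=u_v[z^sf(z^{p_l})].$$

If $\lambda$ is a root of $R_l$, then $\lambda^{p_l}$ is a root of $R_{l+1}$ of at least the same multiplicity. Hence $z^sf(z^{p_l})$ interpolates $F_1$ at all roots of $R_l$, whether inside or outside $\Omega_l$.

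Thus $z^sf(z^{p_l})-I_lF_1$ is divisible by $R_l$, and so by $Q_v$. It has degree below $q_nD$ and, by Lemma 2, coefficient norm at most $3C_1\|F\|$. By (6),

$$|\hat u_{v'}(F)-\hat u_v(F_1)|\le\eta_1\|F\|.$$

Now iterate along the path from $(c,e_l)$ to level 0. At level $l'$ the function has the form $z^{c'}F(z^{e_l/e_{l'}})$ with $c'<e_l/e_{l'}$. Its norm is therefore at most $\frac32\|F\|$, and there are at most $H$ steps. $\square$

For $0\le i\le t$, let $\Omega^{(i)}$ be the set $\Omega_l$ with $e_l=E^i$, and put $\mu_i(F)=\mu\big(F(z^{E^i})\big)$. Let $\eta_2=2HE\eta_1$.

All nodes of one level use the same operator $I_l$, so (E2) holds exactly for the functionals $\hat u_v$. By Lemma 3 and $\|\varphi\|_1\le E$,

$$\big|\mu_i\big(\varphi(z)\,G(z^E)\big)\big|\le\eta_2\|G\| \tag{7}$$

for $i<t$, $\varphi\in\{\varphi_1,\varphi_2\}$ and $G$ holomorphic near $\Omega^{(i+1)}$.

By (E3), $u_{(0,\Lambda)}$ is evaluation at 1. The point 1 is a root of $R_H$ inside $\Omega_H$, so $\hat u_{(0,\Lambda)}(1)=1$. Lemma 3 gives

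$$|\mu_t(1)-1|\le\eta_2. \tag{8}$$

### B.5 The Number of Cells Doubles

Define the **weight** $w(\Gamma)$ of a cell $\Gamma$ of $\Omega^{(i)}$ as the supremum of $|\mu_i(F)|$ over all $F$ with $\|F\|\le1$ that vanish on the other cells. It is finite by Lemma 2.

A cell $\Gamma'$ of $\Omega^{(i+1)}$ has $E$ preimage cells under $z\mapsto z^E$. Since $\mu_{i+1}(F)=\mu_i(F(z^E))$, their weights sum to at least $w(\Gamma')$. So one of them, $\Gamma$, has $w(\Gamma)\ge w(\Gamma')/E$.

Let $F$ be supported on $\Gamma$, with $\|F\|\le1$. For $a=1,2$, define $G_a$ on $\Gamma'$ by

$$G_a(z^E)=\psi_a(z)F(z)\qquad(z\in\Gamma),$$

and let it vanish on the other cells. Then $\|G_a\|\le\frac32E^2$. Consider the function

$$\varphi_1(z)G_1(z^E)+\varphi_2(z)G_2(z^E).$$

By (5), it equals $F$ on $\Gamma$. It has modulus at most $5E^3$ on the other preimages of $\Gamma'$, and it vanishes on all remaining cells. By (7), its value under $\mu_i$ has magnitude at most $3E^2\eta_2$. Taking the supremum over $F$,

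$$w(\Gamma)\le3E^2\eta_2+5E^3\sum_{\tilde\Gamma}w(\tilde\Gamma),$$

where the sum runs over the other preimages of $\Gamma'$.

It follows that if $w(\Gamma')\ge6E^3\eta_2$, then **two** preimages of $\Gamma'$ have weight at least $w(\Gamma')/(10E^5)$.

Choose $\eta=2^{-\beta}$ so that $\eta_2\le(10E^5)^{-t-1}$. This requires only

$$\beta=O\big(T+D\log(D\Lambda)+t\log E+\log H\big)=\mathrm{poly}(N).$$

By (8), one of the $P<E$ cells of $\Omega^{(t)}$ has weight at least $1/(2E)$. Our choice of $\eta$ lets us apply the doubling step $t$ times. Distinct cells have disjoint preimages, so $\Omega_0$ has at least $2^t=r$ cells of positive weight.

However, a cell of $\Omega_0$ that contains no root of $R_0$ has weight zero, and $R_0$ has fewer than $r$ roots. This contradiction shows that the system is $(r,\beta)$-infeasible. $\square$

## C Proof of Theorem 1

For rows (a) and (b), apply Theorem 3 and write $K=(nt)^c$ and $r=2^t$. Choose $t=O_\varepsilon(\log n)$ so that $15000K^3\le r^{\varepsilon/2}$. In Theorem 2 take $\gamma=1/\lceil d^{\varepsilon/2}\rceil$, and increase $\beta$ if necessary. In both rows $d\ge r$, and the remaining size conditions of Theorem 2 hold.

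**Row (a).** Apply Theorem 2 directly. In the satisfiable case the rank is at most $K+1\le d^\varepsilon$. Since $r\ge N/K$ and $N\ge d/5$,

$$\frac{\gamma rN}{300}\ge\frac{d^{2-\varepsilon/2}}{15000K}\ge d^{2-\varepsilon}.$$

**Row (b).** Add as new unknowns all entries of a $kN\times kN$ matrix $Y$ with $N\times N$ blocks $Y_{ij}$. Add the equations $\sum_iY_{ii}=M(u)$. Take $Y$, padded with zeros, as the matrix of a new system of size $N'=2k^2N^2$.

If $M(u)=U^TV$, set $Y_{ij}=U_i^TV_j$, where $U_i,V_j$ denote rows. So a $k$-feasible system becomes $1$-feasible.

Let $r'=\lceil r/k\rceil$. If $\sigma_{r'}(Y)<2^{-\beta}/k$, sum the diagonal blocks of a best approximation to $Y$ of rank at most $r'-1$. This puts $M(u)$ at distance less than $2^{-\beta}$ from a matrix of rank at most $k(r'-1)<r$. So an $(r,\beta)$-infeasible system becomes $(r',\beta+\lceil\log_2k\rceil)$-infeasible.

Now apply Theorem 2, with $d=4N'+1$. The rank in the satisfiable case is at most 2. Since $r'\ge\sqrt{N'/2}\,/K^3$,

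$$\frac{\gamma r'N'}{300}\ge\frac{d^{3/2-\varepsilon/2}}{15000K^3}\ge d^{3/2-\varepsilon}.$$

**Row (c).** We use the label cover theorem [15, 16]. For every $\delta>0$ there is a finite alphabet $\Sigma$ and a polynomial-time reduction from 3SAT with the following output and guarantees.

- The output is a left-regular bipartite graph on $\mathcal L\cup\mathcal R$, with a map $\pi_{vw}:\Sigma\to\Sigma$ on each edge $(v,w)$. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to the label of $w$.
- If the formula is satisfiable, some labeling satisfies every edge.
- Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.

Take $\delta=\varepsilon/(3000C)$. Introduce one unknown for each vertex and label, with equations

$$\sum_au_{w,a}=1\quad(w\in\mathcal R),\qquad u_{w,a'}=\sum_{a:\,\pi_{vw}(a)=a'}u_{v,a}\quad(\text{each edge }(v,w)\text{ and each }a'\in\Sigma).$$

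Let $M(u)$ be diagonal, with entries $u_{v,a}$ for $v\in\mathcal L$. The indicator of a perfect labeling shows $|\mathcal L|$-feasibility.

Now suppose the formula is unsatisfiable, and take any solution. Give each $w\in\mathcal R$ a label $a_w$ with $|u_{w,a_w}|\ge1/|\Sigma|$. Give each $v\in\mathcal L$ the list

$$\Sigma_v=\{a:\ |u_{v,a}|\ge|\Sigma|^{-2}\}.$$

For every edge $(v,w)$, the list $\Sigma_v$ contains a preimage of $a_w$. Choose a uniformly random label from each list. By convexity, the expected fraction of satisfied edges is at least $|\mathcal L|/\sum_v|\Sigma_v|$. Hence $\sum_v|\Sigma_v|\ge r$, where $r=\lceil|\mathcal L|/\delta\rceil$. That is, $\sigma_r(M(u))\ge|\Sigma|^{-2}$.

Pad the system so that $N\ge\max(r,8/\varepsilon)$, and apply Theorem 2 with $\gamma=\varepsilon$ and $\beta=O(\log N)$. With $k=|\mathcal L|+1$,

$$Ckd\le10C|\mathcal L|N\le\gamma rN/300.\qquad\square$$

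## D Proof of Theorem 4

We use the notation of Section A, with the parameters of row (a). Let $q=\lfloor d^{1-\varepsilon}/8\rfloor$. The zero matrix labels nothing correctly, so we may scale $W=\alpha I+W_0$ until its largest entry in magnitude satisfies $|W_{ij}|=1$.

First, kernel values are rarely small under $\mathcal P$. As $\nu_j'$ varies, $(Wx')_i$ takes $B$ values spaced by one. So $|(Wx')_i|<1/2$ with probability at most $1/B$. Otherwise, as $\nu_i$ varies, $x^TWx'$ takes $B$ values spaced by at least $1/2$. Hence

$$\Pr_{\mathcal P}\big[|x^TWx'|<1/4\big]\le2/B. \tag{9}$$

Next, $W$ has a short approximate description. Since $q<d$, the number $\alpha$ is an eigenvalue of $W$. So $|\alpha|\le d$ and $\|W_0\|\le2d$. Write $W_0=\sum_{l=1}^q\lambda_lv_lv_l^T$ with unit vectors $v_l$.

Truncate $\alpha$, the $\lambda_l$ and the entries of the $v_l$ to precision $2^{-3b}$. This gives at most $2qd$ numbers of at most $4b$ bits each, and hence a predictor with $8qd\le d^{2-\varepsilon}$ parameters for one fixed decoder. Each entry of $W$ changes by at most $6d^22^{-3b}$. Each kernel value therefore changes by at most $6d^42^{-b}<1/4$.

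On the event (4) for this decoder, (9) shows that every such $W$ has accuracy at most $\frac12+\frac\gamma4+\frac2B$ under $\mathcal P$.

Finally, the events $y\,x^TWx'>0$ are homogeneous halfspaces in the matrix $y\,xx'^T$, so they form a class of VC dimension at most $d^2$. By the standard uniform convergence theorem, $O(d^2/\gamma^2)$ samples estimate all their probabilities within $\gamma/4$, with probability at least $0.99$. Our $m$ is at least this large. So every such $W$ has accuracy on $S$ at most

$$\frac12+\frac\gamma2+\frac2B\le\frac12+d^{-\varepsilon/2}.\qquad\square$$
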